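\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\providecommand{\R}{\mathbb{R}}
\providecommand{\Ex}{\mathbb{E}}
\providecommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\mlt}{mlt}
\DeclareMathOperator{\wmlt}{wmlt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{How Many Schedules of Play Certify a\\ Graphical Potential Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a graphical exact potential game, logit play converges to one and the same Gibbs distribution whatever the order of the players or the rates at which they revise. Ortiz (2015) proposed a converse, in which convergence reveals a potential. Convergence under a single schedule is not enough. This note determines, for every graph, exactly how many schedules are. Call a set of schedules a \emph{certificate} if steady states that are all close to one Gibbs distribution force the players' local rules to be close, on average, to its conditionals, uniformly over finite action sets. The least number of fixed orders in a certificate is the chromatic number. The least number of profiles of revision rates is the weak maximum likelihood threshold, a parameter from Gaussian graphical models. In fact, a set of rate profiles is a certificate exactly when the Gaussian maximum likelihood estimate exists with those profiles as the data. As a consequence, no fixed number of rate profiles serves for all triangle-free graphs, and for every $\eta>0$ there are $n$-player graphs of bounded clique number that need $n^{1-\eta}$ of them. The lower bound for orders uses two actions and identical steady states. The lower bound for rates uses growing action sets and steady states that are arbitrarily close.
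\end{abstract}

\section{Introduction}

Graphical potential games connect potential games~\citep{monderer96} with Markov random fields~\citep{babichenko16,ortiz15}. One side of the connection is dynamic. If the players of an exact potential game take turns using the logit rule, their empirical play converges to the Gibbs distribution of the potential~\citep{blume93}. An observer who knows that the game has an exact potential can therefore read it off the long-run frequencies of joint actions.

Can the same frequencies show that there is a potential in the first place? Theorem~3 of \citet{ortiz15} asserts that they can: if local smooth best-response play converges to the same limit from every starting point, the game has an ordinal Gibbs potential. The proof identifies the limit with a Markov random field whose conditionals are the players' rules. That step needs a stronger hypothesis. Play with positive probabilities always converges~\citep{heckerman00}, even in matching pennies, which has no ordinal potential.

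A natural repair is to ask that the limit be a Gibbs distribution and that it \emph{stay the same when the schedule of play changes}. This note establishes exactly which sets of schedules must be compared, when agreement is known only up to a small error and the action sets are arbitrary finite sets.

\begin{itemize}
\item A set of \emph{fixed orders} suffices if and only if each player moves after all her neighbors in at least one of them. The least number is the chromatic number $\chi(G)$ of the game graph. Any other set of orders is fooled, with no error at all, by a two-action game with no pure Nash equilibrium (Theorem~\ref{thm:orders}).
\item A finite set of \emph{rate profiles} for random revision suffices if and only if no nonzero positive semidefinite matrix supported on $G$ annihilates all of them (Theorem~\ref{thm:rates}). The least number is the weak maximum likelihood threshold of $G$. For generic rates it is the ordinary maximum likelihood threshold (Corollary~\ref{cor:mlt}).
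\end{itemize}

The main contribution is the lower bound for rates. It turns any such matrix into a finite game whose steady states are arbitrarily close to that of a polymatrix potential game on the same graph, although behavior in the two games differs by a fixed amount. The discussion of related work, including the sources of the ideas used, is at the end of the note.

\section{Preliminaries}

This section fixes notation, following \citet{ortiz15} where possible.

\paragraph{Basic Notation.} The players are $[n]\equiv\{1,\ldots,n\}$, and each has a finite action set. For a joint action $x$, denote by $x_S$ its restriction to $S\subset[n]$ and by $x_{-i}$ its restriction to the players other than $i$. Distributions are row vectors and functions are column vectors, so $\pi f$ is an expectation. The norm $\|\cdot\|$ is the $\ell^1$ norm of a signed measure. Stochastic matrices do not increase it.

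\paragraph{Graph Terminology and Notation.} Let $G$ be an undirected graph on $[n]$. Denote by $\Nb(i)$ the set of neighbors of $i$, and let $N(i)\equiv\Nb(i)\cup\{i\}$. A symmetric $n\times n$ matrix $Q$ is \emph{supported on $G$} if $Q_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. Let us call $Q$ a \emph{stress} for a finite set $W\subset\R^n$ if it is nonzero, positive semidefinite, supported on $G$, and satisfies $Qw=0$ for all $w\in W$.

\subsection{Graphical Models}

A \emph{Gibbs potential} $\Psi$ on $G$ is a sum of real functions, each depending on the actions in one clique. Its \emph{Gibbs distribution} is $\pi\propto\exp\Psi$. Thus Gibbs distributions are positive throughout this note, and $\pi(x_i\mid x_{-i})$ depends only on $x_{N(i)}$. Let us call $\pi$ \emph{pairwise} if each term of $\Psi$ involves at most two players.

The \emph{Gaussian graphical model} of $G$ consists of the centered normal distributions on $\R^n$ whose inverse covariance is supported on $G$. Its maximum likelihood estimate exists for a sample $W$ if and only if $W$ has no stress~\citep[Lemma~3.9 and its proof]{bernstein24}. The \emph{maximum likelihood threshold} $\mlt(G)$ is the least $k$ such that the estimate exists for almost every sample of size $k$. The \emph{weak maximum likelihood threshold} $\wmlt(G)$ is the least $k$ such that it exists for a set of samples of positive measure~\citep{gross18}.

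\subsection{Graphical Games and Smooth Best-Response Play}

In a graphical game on $G$, the payoff $M_i$ depends only on $x_{N(i)}$. Let us call the game \emph{polymatrix} if $M_i$ is a sum of terms that each involve $i$ and at most one neighbor.

A \emph{local procedure} $p$ gives each player a conditional distribution $p_i(x_i\mid x_{\Nb(i)})$, her \emph{scheme}. It is \emph{smooth} if all these probabilities are positive. It is a \emph{smooth best-response (SBR)} procedure for a game if
\[
p_i(x_i\mid x_{\Nb(i)})\propto\exp f_i\bigl(M_i(x_{N(i)}),x_{\Nb(i)}\bigr),
\]
where each $f_i$ is strictly increasing in its first argument. \emph{Logit play} is the case $f_i(t,\cdot)=t$. Every SBR procedure is smooth, and every smooth local procedure is logit play in the graphical game $M_i=\ln p_i$.

Denote by $P_i$ the transition matrix of a move by player $i$, which redraws $x_i$ from $p_i$. We have $P_i^2=P_i$, and $P_iP_j=P_jP_i$ if $i$ and $j$ are not adjacent. Also, $\mu P_i$ depends on $\mu$ only through the marginal of $x_{-i}$.

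\section{Schedules and Certificates}

Let us consider two kinds of \emph{schedule}. An \emph{order} is a permutation $\sigma$ of the players, and one round has transition matrix $K_\sigma\equiv P_{\sigma(1)}\cdots P_{\sigma(n)}$. A \emph{rate profile} is a probability vector $w\in\R^n$ with positive entries. It selects the mover at random, so one step has transition matrix $K_w\equiv\sum_iw_iP_i$. For a smooth procedure and any schedule $S$, some power of $K_S$ is positive. Hence empirical play converges, from every start, to the unique stationary distribution $\nu_S$ of $K_S$, the \emph{steady state}.

\begin{definition}
The \emph{defect} of a local procedure $p$ with respect to a distribution $\pi$ is
\[
D(p,\pi)\equiv\max_i\|\pi P_i-\pi\|
=\max_i\;\Ex_{x\sim\pi}\bigl\|p_i(\cdot\mid x_{\Nb(i)})-\pi(\cdot\mid x_{-i})\bigr\| .
\]
\end{definition}

For $\pi\propto\exp\Psi$, the defect compares the schemes with logit play in a game with exact potential $\Psi$. Zero defect is what the proof of Ortiz's Theorem~3 requires. For an SBR procedure, it says that $f_i(M_i,x_{\Nb(i)})$ and $\Psi$ have the same differences in $x_i$. Then $\Psi$ is an ordinal potential, and an exact one in the case of logit play.

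\begin{definition}
Let us call a finite nonempty set $\mathcal S$ of schedules a \emph{certificate} for $G$ if for every $\gamma>0$ there is an $\epsilon>0$ with the following property. For all finite action sets, every smooth local procedure $p$ and every Gibbs distribution $\pi$ on $G$,
\[
\max_{S\in\mathcal S}\|\nu_S-\pi\|\le\epsilon
\quad\Longrightarrow\quad D(p,\pi)\le\gamma .
\]
\end{definition}

The tolerance $\epsilon$ reflects that steady states can only be estimated. It may depend on $\gamma$, $G$ and $\mathcal S$ in any way. In particular, if the steady states of an SBR procedure under a certificate all equal one Gibbs distribution, then the game has an ordinal Gibbs potential.

\section{Characterizing Certificates Made of Orders}

Let us say that an order \emph{covers} a player if she moves after all of her neighbors.

\begin{theorem}
\label{thm:orders}
A nonempty set $\mathcal S$ of orders is a certificate for $G$ if and only if every player is covered by some order in $\mathcal S$. Hence the least number of orders in a certificate is $\chi(G)$.

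If some player is not covered, then there is a two-action polymatrix game on $G$ with no pure Nash equilibrium, together with a local SBR procedure for it, whose steady states under the orders in $\mathcal S$ all equal one pairwise Gibbs distribution.
\end{theorem}

\begin{proof}
If $\sigma$ covers $i$, then $P_i$ commutes with all later factors of $K_\sigma$. Thus $K_\sigma P_i=K_\sigma$, and $\nu_\sigma P_i=\nu_\sigma$. This gives $\|\pi P_i-\pi\|\le2\|\nu_\sigma-\pi\|$, which proves sufficiency. The players covered by one order form an independent set, and any independent set is covered by an order that puts it last. So the least number of orders that cover everyone is $\chi(G)$.

Now suppose that no order in $\mathcal S$ covers $v$. Pick a neighbor $u$ of $v$, let $J\equiv\Nb(v)-\{u\}$, and let the actions be $\pm1$. Define
\[
b_\eta(x)\equiv\eta x_u+\sum_{j\in J}(1-x_j),\qquad
\Psi(x)\equiv x_v\,b_\eta(x)+2\sum_{j\notin\{u,v\}}x_j .
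\]
Let $\pi\propto\exp\Psi$, and let $\pi'$ be its marginal on $N(v)$. Under $\pi$, the actions outside $N(v)$ are independent of each other and of $x_{N(v)}$.

We can choose $c>0$ so that, for all $\eta\in[0,1]$, we have $\pi'>c$ everywhere, and $\pi'(+1,x_{\Nb(v)})-\pi'(-1,x_{\Nb(v)})>2c$ whenever $x_j=-1$ for some $j\in J$. The latter is possible because $b_\eta\ge1$ in that case. Set
\[
\mu'(x_{N(v)})\equiv\pi'(x_{N(v)})-c\prod_{j\in N(v)}x_j ,
\]
which is a positive distribution. If $x_j=+1$ for all $j\in J$, then
\[
\mu'(+1,x_{\Nb(v)})-\mu'(-1,x_{\Nb(v)})\longrightarrow-2cx_u\quad\text{as }\eta\to0 .
\]
Fix a small $\eta>0$. This difference then has the sign of $b_{-1}(x)$, which is never zero, for every $x_{\Nb(v)}$.

Give each player $j\ne v$ the terms of $\Psi$ that contain $x_j$ as her payoff, and let her use the logit rule. Then $\pi P_j=\pi$. Give $v$ the payoff $x_v\,b_{-1}(x)$ and the scheme $p_v\equiv\mu'(x_v\mid x_{\Nb(v)})$. This is an SBR scheme, with transform
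\[
f_v(t,x_{\Nb(v)})=\frac{t}{2b_{-1}(x)}\,
\ln\frac{p_v(+1\mid x_{\Nb(v)})}{p_v(-1\mid x_{\Nb(v)})} ,
\]
whose slope is positive by the previous paragraph. For every player other than $u$ and $v$, the action $+1$ is strictly dominant. When they all play it, $u$ wants to match $v$ and $v$ wants to mismatch $u$. So there is no pure Nash equilibrium.

Start a round of any order in $\mathcal S$ from $\pi$. The moves before that of $v$ preserve $\pi$. The move of $v$ replaces the factor $\pi'$ by $\mu'$, giving a distribution $\mu\ne\pi$. Moves of players outside $N(v)$ preserve $\mu$. Because $v$ is not covered, there is a first neighbor $j$ who moves after her. The distributions $\mu$ and $\pi$ have the same marginal on $x_{-j}$, so $\mu P_j=\pi$. The remaining moves preserve $\pi$. Hence every steady state equals $\pi$, while $D(p,\pi)=\|\mu-\pi\|>0$.
\end{proof}

\section{Random Revision and Maximum Likelihood Thresholds}

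Under random revision, every player is sometimes the last to have moved. One player's departure from $\pi$ can then be hidden only if it cancels against those of others. The next theorem says when this can happen.

\begin{theorem}
\label{thm:rates}
A finite nonempty set $W$ of rate profiles is a certificate for $G$ if and only if it has no stress. More precisely, there are positive constants $C$ and $\gamma_0$, depending only on $G$ and $W$, such that the following hold.
\begin{enumerate}
\item If $W$ has no stress, and the steady states of a smooth local procedure $p$ under $W$ are within $\epsilon\le1$ of a Gibbs distribution $\pi$ on $G$, then $D(p,\pi)\le C\sqrt\epsilon$.
\item If $W$ has a stress, then for every $\epsilon>0$ there are finite action sets, a smooth local procedure $p$ and a pairwise Gibbs distribution $\pi$ on $G$ such that $\|\nu_w-\pi\|\le\epsilon$ for all $w\in W$, and yet $D(p,\pi)\ge\gamma_0$.
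\end{enumerate}
\end{theorem}

In the second case, $\pi$ is the steady state of logit play in a polymatrix potential game. The procedure $p$ is logit play in a game that, once $\epsilon<\gamma_0/2$, has no exact potential. Indeed, an exact potential would give $D(p,\nu_w)=0$, and so $D(p,\pi)\le2\epsilon$.

The lower bound rests on two lemmas. The first builds players whose departures from a distribution nearly cancel. Each edge generates a cost that its two endpoints must split, and each player has a budget. These local constraints keep the vector $Qz$ below bounded, while leaving $z$ free to wander along the kernel of $Q$.

\begin{lemma}
\label{lem:budget}
Let $Q$ be positive semidefinite and supported on $G$, with positive diagonal. There is a $\gamma>0$ such that, for every $\delta>0$, there are finite action sets $Y_i$, a limit $\pi$ of pairwise Gibbs distributions on $G$, and a local procedure $p$, not necessarily smooth, satisfying
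\[
D(p,\pi)\ge\gamma,\qquad \pi P_i\le2\pi\ \text{ for all } i,\qquad \|\pi K_w-\pi\|\le\delta
\]
for every rate profile $w$ with $Qw=0$.
\end{lemma}

\begin{proof}
Scale $Q$ so that all $Q_{ii}\le1$. Let $q\equiv\min_iQ_{ii}$, let $\lambda$ be the least positive eigenvalue of $Q$, and let $\alpha\equiv\sqrt{\min(q,\lambda)}\le1$. Fix $B\ge\max(2/\alpha,2/\delta)$.

\emph{Budgets.} An action of player $i$ is an integer vector $y_i=(z_i,(m_{ij})_{j\in\Nb(i)})$ that meets the budget constraint
\[
e_i\equiv Q_{ii}z_i^2+2\sum_{j\in\Nb(i)}Q_{ij}m_{ij}\le B^2 .
\]
Let $\Omega$ be the set of joint actions in which every edge is \emph{balanced}, meaning that $m_{ij}+m_{ji}=z_iz_j$. On $\Omega$ we have $z^\top Qz=\sum_ie_i\le nB^2$. Let $r_i\equiv(Qz)_i$, a function of $y_{N(i)}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eqn:bounded}
|r_i|\le\sqrt{Q_{ii}\;z^\top Qz}\le B\sqrt n\quad\text{on }\Omega .
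\end{equation}

\emph{Lines.} The \emph{$i$-line} through $y\in\Omega$ consists of the points of $\Omega$ that agree with $y$ outside coordinate $i$. The set $F_i$ of actions that $i$ takes on this line depends only on $y_{\Nb(i)}$. A move along the line adds an integer $t$ to $z_i$ and adds $tz_j$ to each $m_{ij}$. It therefore adds $Q_{ii}t$ to $r_i$, and $2tr_i+Q_{ii}t^2$ to $e_i$. It follows that
\[
\rho_i\equiv\sqrt{r_i^2+Q_{ii}(B^2-e_i)}
\]
is constant on the line, and that the move is within budget exactly when $|r_i+Q_{ii}t|\le\rho_i$. So, along the line, $r_i$ runs through all the terms in $[-\rho_i,\rho_i]$ of an arithmetic progression with step $Q_{ii}\le1$.

Let $\bar r_i$ be the average of $r_i$ on the line. It is the midpoint of the first and last terms, so $|\bar r_i|\le1/2$. The mean absolute deviation of equally spaced points is at least a quarter of their range, and here the range is at least $2\rho_i-2$. Hence the average of $|r_i-\bar r_i|$ on the line is at least $\rho_i/4$ whenever $\rho_i\ge2$.

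Some line through each point of $\Omega$ is long, because
\begin{equation}
\label{eqn:long}
\sum_i\rho_i^2\ \ge\ \lambda\,z^\top Qz+q\,(nB^2-z^\top Qz)\ \ge\ n\alpha^2B^2 .
\end{equation}

\emph{Truncation.} By~\eqref{eqn:bounded}, every move along a line has $|t|\le b\equiv2B\sqrt n/q$. For an integer $L\ge0$, let $\Omega_L$ be the part of $\Omega$ where all $|z_i|\le Lb$ and all $|m_{ij}|\le(Lb)^2$. Every line through a point of $\Omega_{L-1}$ lies in $\Omega_L$. The sets $\Omega_L$ contain $0$, and their sizes are bounded by a polynomial in $L$. So we can fix an $L\ge1$ with
\[
|\Omega_{L-1}|\ge(1-1/B)\,|\Omega_L| .
\]
Let $Y_i$ consist of the actions that meet the bounds defining $\Omega_L$, and let $\pi$ be uniform on $\Omega_L$. It is the limit, as $\beta\to\infty$, of the pairwise Gibbs distributions whose potential is $\beta$ times the number of balanced edges.

\emph{Schemes.} Call an $i$-line through a point of $\Omega_L$ \emph{whole} if $F_i\subset Y_i$. This property depends only on $y_{\Nb(i)}$. Define
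\[
g_i\equiv\frac{r_i-\bar r_i}{2B\sqrt n}\ \text{ on whole $i$-lines},\qquad g_i\equiv0\ \text{ on the others}.
\]
Then $g_i$ depends only on $y_{N(i)}$, averages to zero on each line, and satisfies $|g_i|\le1$ by~\eqref{eqn:bounded}. If $y_{\Nb(i)}$ occurs in some point of $\Omega_L$, let $i$ play each action of $F_i\cap Y_i$ with probability $(1+g_i)/|F_i\cap Y_i|$. Otherwise, let her play uniformly on $Y_i$. This procedure is local, and $\pi P_i=(1+g_i)\pi\le2\pi$.

Suppose that $Qw=0$. Then $\sum_iw_ir_i=0$. All lines through points of $\Omega_{L-1}$ are whole, so $|\sum_iw_ig_i|\le1/B$ on that set. The rest of $\Omega_L$ has probability at most $1/B$. Hence $\|\pi K_w-\pi\|\le2/B\le\delta$.

Finally, by~\eqref{eqn:long}, every point of $\Omega_{L-1}$ lies on a whole $i$-line with $\rho_i\ge\alpha B\ge2$ for some $i$. Because $\pi(\Omega_{L-1})\ge1/2$, there is one player $i$ for whom the union of such lines has probability at least $1/(2n)$. For her,
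\[
\|\pi P_i-\pi\|=\Ex_\pi|g_i|\ge\frac1{2n}\cdot\frac{\alpha B/4}{2B\sqrt n}=\frac{\alpha}{16n^{3/2}}\equiv\gamma .\qedhere
\]
\end{proof}

A nearly stationary distribution need not be near the steady state. The players just constructed all favor larger values of $z_i$, so play may drift far from $\pi$ in the long run. The second lemma removes this problem with rare restarts, which the players carry out using only local schemes. It is essential that $\delta$ does not depend on the action sets.

\begin{lemma}
\label{lem:restart}
Let $G$ be connected with $n\ge2$, let $W$ be a finite nonempty set of rate profiles, and let $\epsilon>0$. There is a $\delta>0$ with the following property. Let $\pi$ be a distribution on a finite set $Y=\times_iY_i$, and let $p$ be a local procedure with $\pi P_i\le2\pi$ for all $i$ and $\|\pi K_w-\pi\|\le\delta$ for all $w\in W$. Then there is a smooth local procedure $\widehat p$ on the action sets $Y_i\times(\{*\}\cup Y)$ such that
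\[
\|\widehat\nu_w-\pi\|\le\epsilon\ \text{ for all }w\in W,\qquad
\|\pi\widehat P_i-\pi P_i\|\le\epsilon\ \text{ for all }i .
\]
Here $Y$ is identified with the joint actions whose second components are all $*$.
\end{lemma}

\begin{proof}
Let $w_0$ be the least entry of any profile in $W$. The proof uses parameters $\xi,\tau,m,\theta,\delta$, chosen in that order and depending only on $G$, $W$ and $\epsilon$. Take $\xi\le w_0/6$.

\emph{The procedure.} Take a spanning tree of $G$. Label a leaf $1$ and its tree neighbor $2$. Let $a(1)\equiv2$ and $a(2)\equiv1$. For any other $i$, let $a(i)$ be the next node on the tree path from $i$ to $2$. Write an action as $(y_i,s_i)$, and call $s_i$ the \emph{signal}.

When player $i$ moves, she \emph{reads} $s_{a(i)}$. If it is $*$, she draws $y_i$ from $p_i$; let us call this an \emph{ordinary} move. If it is $d\in Y$, she sets $y_i=d_i$. She also copies what she read into $s_i$, with two exceptions for player~$1$.
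\begin{itemize}
\item Having read $*$, with probability $\theta$ she instead writes a fresh sample $d\sim\pi$. This is a \emph{call}.
\item Having read some $d\in Y$, with probability $\tau$ she instead writes $*$. This is a \emph{release}.
\end{itemize}
These schemes depend only on the neighbors' actions. We make them smooth at the end. Fix $w\in W$, write $K\equiv K_w$ for the matrix of the original procedure $p$, and let $\nu$ be any stationary distribution of the new procedure under $w$.

Call a state \emph{quiet} if all signals are $*$. The set of players with signal $*$ is itself a Markov chain, whose law does not depend on $Y$, $\pi$ or $p$. For $\theta<1$, it can reach the quiet pattern from anywhere: player~$1$ writes $*$, and the others then move in order of their distance from $2$ in the tree. For $\theta=0$, the quiet pattern is absorbing. Hence, for fixed $\tau>0$,
\begin{equation}
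\label{eqn:quiet}
\nu(\text{quiet})\to1\quad\text{as }\theta\to0,\text{ uniformly in }Y,\pi,p,\nu .
\end{equation}

\emph{Episodes.} An \emph{episode} begins with a call from a quiet state and ends at the next quiet state. Consider first an episode in which further calls are suppressed. Note that only player~$2$ reads $s_1$.

If player~$1$ moves again before player~$2$ does, the episode ends with that move, and all its moves were ordinary.

Otherwise player~$2$ moves first, which has probability $w_2/(w_1+w_2)\ge w_0$. Then $s_1=s_2=d$, and $d$ spreads along the tree. If there were no releases, every player would eventually read it. Choose $\tau>0$ so small that, except with probability $\xi$, every player reads $d$ before the first release. At that moment $y=d$ and all signals equal $d$. Afterwards $s_2$ remains $d$ until player~$2$ first reads $*$. From then on $s_1=s_2=*$, and each other signal changes once, from $d$ to $*$. So each player reads $d$ for a while, which leaves $y_i=d_i$ unchanged, and makes only ordinary moves after that. The final $y$ is therefore obtained from $d$ by a sequence of ordinary moves.

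Choose $m$ so that an episode with suppressed calls has at most $m$ steps, except with probability $\xi$. Take $\theta\le\xi/m$, so that a second call occurs within $m$ steps with probability at most $\xi$. As $W$ is finite, these choices can serve all $w\in W$.

The events just described, and the sequence $u=(i_1,\ldots,i_\ell)$ of ordinary movers, are determined by the selection of movers and by the coins for calls and releases. They are independent of the initial $y$, of $d$, and of the randomness used in ordinary moves. Write $P_u\equiv P_{i_1}\cdots P_{i_\ell}$. The transition matrix $T$ of $y$ over one episode is thus a mixture of
\begin{itemize}
\item matrices $P_u$ with $\ell\le m$;
\item matrices all of whose rows equal $\pi P_u$, with $\ell\le m$, of total weight at least $w_0-3\xi\ge w_0/2$; and
\item other stochastic matrices, of total weight at most $3\xi$.
\end{itemize}

Let $h\equiv\theta w_1$, and let $\mu$ be $\nu$ conditioned on the quiet states. The chain observed only at quiet states has transition matrix $K-hP_1+hT$, and $\mu$ is stationary for it. Solving this equation gives
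\begin{equation}
\label{eqn:renewal}
\mu=\mu TR,\qquad\text{where } R\equiv h\sum_{t\ge0}(K-hP_1)^t .
\end{equation}
The matrix $R$ is stochastic, because $K-hP_1$ is nonnegative with row sums $1-h$.

\emph{Forgetting a few moves.} Let $\zeta\equiv\sqrt{(\delta+4h)/w_0}$. We claim that
\begin{equation}
\label{eqn:forget}
\|\pi P_uR-\pi\|\le2^m\zeta+\delta/h\quad\text{whenever }\ell\le m .
\end{equation}
Take a function $f$ with $|f|\le1$, and let $F\equiv Rf$. Then $|F|\le1$ and
\begin{equation}
\label{eqn:resolvent}
F-KF=h\,(f-P_1F) .
\end{equation}
Let $V_i(y)\equiv\sum_{y'}P_i(y,y')\,(F(y')-F(y))^2$. Expanding the square and using~\eqref{eqn:resolvent},
\[
\sum_iw_i\,\pi V_i=(\pi K-\pi)F^2+2\,\pi\bigl(F\cdot(F-KF)\bigr)\le\delta+4h .
\]
By the Cauchy--Schwarz inequality, $\pi|P_iF-F|\le\zeta$ for every $i$. Because $\pi P_{i_1}\cdots P_{i_{t-1}}\le2^{t-1}\pi$, we get
\[
|\pi P_uF-\pi F|\le\sum_{t=1}^{\ell}\pi P_{i_1}\cdots P_{i_{t-1}}|P_{i_t}F-F|\le(2^m-1)\zeta .
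\]
We also have $|\pi F-\pi P_1F|\le\zeta$. Applying $\pi$ to~\eqref{eqn:resolvent} gives $|\pi P_1F-\pi f|\le\delta/h$. The three bounds add up to~\eqref{eqn:forget}.

\emph{Conclusion.} By~\eqref{eqn:forget} and the description of $T$,
\[
\|\pi TR-\pi\|\le6\xi+2^m\zeta+\delta/h .
\]
A matrix with equal rows annihilates $\mu-\pi$, so $\|(\mu-\pi)TR\|\le(1-w_0/2)\|\mu-\pi\|$. Together with~\eqref{eqn:renewal}, this yields
\[
\|\mu-\pi\|\le\frac2{w_0}\Bigl(6\xi+2^m\sqrt{(\delta+4\theta)/w_0}+\frac{\delta}{\theta w_0}\Bigr) .
\]
Take $\xi$ small, which fixes $\tau$ and $m$. Then take $\theta\le\epsilon/4$ small, and then $\delta$ small. By the last bound and~\eqref{eqn:quiet}, every stationary $\nu$ satisfies $\|\nu-\pi\|\le\epsilon/2$, for every $w\in W$.

To obtain $\widehat p$, mix each scheme with the uniform distribution. As the weight of the uniform distribution tends to zero, every limit point of $\widehat\nu_w$ is one of the stationary distributions $\nu$ just bounded. Also, $\|\pi\widehat P_i-\pi P_i\|$ tends to a limit of at most $2\theta$. A small enough positive weight gives both conclusions.
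\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{First statement.} If $W$ has no stress, then by compactness there is a $c>0$ such that
\begin{equation}
\label{eqn:coercive}
\sum_{w\in W}w^\top Qw\ge c\,\tr Q
\end{equation}
for all positive semidefinite $Q$ supported on $G$. Take expectations under $\pi$, and let $g_i(x)\equiv(\pi P_i)(x)/\pi(x)-1$. Because $\pi$ is Gibbs, $g_i$ depends only on $x_{N(i)}$. Moreover, $g_i\ge-1$ and $\Ex[g_i\mid x_{-i}]=0$. For $w\in W$,
\[
\Ex\Bigl|\sum_jw_jg_j\Bigr|=\|\pi K_w-\pi\|\le2\epsilon .
\]
Let $1/\kappa$ be the least entry of any profile in $W$. Since all $g_j\ge-1$, we have $g_i\le\kappa(1+|\sum_jw_jg_j|)$. Hence $\Ex\max(g_i-\kappa,0)\le2\kappa\epsilon$. Define
\[
\tilde g_i\equiv\min(g_i,\kappa)-\Ex[\min(g_i,\kappa)\mid x_{-i}] .
\]
Then $|\tilde g_i|\le\kappa+1$ and $\Ex|g_i-\tilde g_i|\le4\kappa\epsilon$. The function $\tilde g_i$ again depends only on $x_{N(i)}$ and has mean zero given $x_{-i}$. If $j\notin N(i)$, then $\tilde g_j$ is a function of $x_{-i}$, so $\Ex[\tilde g_i\tilde g_j]=0$. The Gram matrix $Q_{ij}\equiv\Ex[\tilde g_i\tilde g_j]$ is therefore supported on $G$. For $w\in W$,
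\[
w^\top Qw\le(\kappa+1)\,\Ex\Bigl|\sum_jw_j\tilde g_j\Bigr|\le(\kappa+1)(2+4\kappa)\,\epsilon .
\]
Now~\eqref{eqn:coercive} bounds $\tr Q$ by a constant times $\epsilon$, and
\[
\|\pi P_i-\pi\|=\Ex|g_i|\le4\kappa\epsilon+\sqrt{Q_{ii}}\le C\sqrt\epsilon .
\]

\emph{Second statement.} Let $Q$ be a stress. It is block diagonal, with one block for each connected component of the graph of its nonzero off-diagonal entries. Take a nonzero block. It annihilates a positive vector, so it has at least two players. Each of its rows is then nonzero, so its diagonal is positive. Give the players outside the block a single action. Their moves do nothing, so the steady state under $w$ is the one under the normalized restriction of $w$ to the block. We may thus assume that $G$ is connected, that $n\ge2$, and that $Q$ has positive diagonal.

Let $\gamma$ be the constant of Lemma~\ref{lem:budget}, and let $\epsilon'\equiv\min(\epsilon/2,\gamma/6)$. Take the $\delta$ that Lemma~\ref{lem:restart} provides for $\epsilon'$. Take $\pi$ and $p$ from Lemma~\ref{lem:budget} for this $\delta$, and then $\widehat p$ from Lemma~\ref{lem:restart}. On the enlarged action sets, $\pi$ is still a limit of pairwise Gibbs distributions: add large one-player terms that reward the signal $*$. Let $\pi'$ be one of these with $\|\pi'-\pi\|\le\epsilon'$. Then $\|\widehat\nu_w-\pi'\|\le\epsilon$ for all $w\in W$, and
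\[
D(\widehat p,\pi')\ge D(\widehat p,\pi)-2\epsilon'\ge\gamma-3\epsilon'\ge\gamma/2\equiv\gamma_0 .\qedhere
\]
\end{proof}

The theorem gives the two Gaussian thresholds a meaning for finite games.\footnote{The remaining proofs are in the Appendix.}

\begin{corollary}
\label{cor:mlt}
The least number of rate profiles in a certificate for $G$ is $\wmlt(G)$. Almost every $k$-tuple of rate profiles is a certificate if and only if $k\ge\mlt(G)$.
\end{corollary}

Known values now transfer. The number of generic rate profiles needed is two on a tree with at least one edge, three on a cycle or a two-dimensional grid, and at most four on a planar graph~\citep{gross18}. On $K_{m,m}$ it is $\Theta(\sqrt m)$~\citep{blekherman19}, although two well-chosen profiles suffice. Indeed, $\wmlt(G)\le\chi(G)$ always~\citep{gross18}, so well-chosen rates are never worse than orders.

Triangle-free graphs are the graphs with ``totally disconnected neighborhoods'' of \citet{ortiz15}. On them, every Gibbs potential is pairwise. One might hope that potentials with such small cliques can always be certified with few schedules. The next corollary shows that random revision can help a great deal, but that this hope fails.

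\begin{corollary}
\label{cor:graphs}
\begin{enumerate}
\item[(a)] There are triangle-free graphs of arbitrarily large chromatic number on which two rate profiles form a certificate.
\item[(b)] For every $k$, there is a triangle-free graph on which no $k$ rate profiles form a certificate.
\item[(c)] For every $\eta\in(0,1)$, there are an integer $s$ and arbitrarily large graphs, with no clique larger than $s$, on which every certificate made of rate profiles has at least $n^{1-\eta}$ members.
\end{enumerate}
\end{corollary}

The last proposition shows that the error in the second statement of Theorem~\ref{thm:rates} cannot in general be removed. On the graphs of part~(b), exact agreement under two profiles forces a potential, while no positive tolerance works for any $k$ profiles.

\begin{proposition}
\label{pro:exact}
Let $G$ be triangle-free, and let $w,w'$ be rate profiles with $w_i/w'_i\ne w_j/w'_j$ for all adjacent $i,j$. If a smooth local procedure $p$ has $\nu_w=\nu_{w'}=\pi$, and $\pi$ is a Gibbs distribution on $G$, then $D(p,\pi)=0$.
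\end{proposition}

This note does not determine the least number of rate profiles for exact agreement on general graphs, or for action sets of bounded size.

\paragraph{Closing Remarks on Related Work.} The correspondence between graphical potential games and Markov random fields is due, independently, to \citet{babichenko16} and \citet{ortiz15}. The question of inferring a potential from the convergence of play comes from the latter.

The closest work on the dynamics concerns \emph{pseudo-Gibbs samplers}, which run the Gibbs sampler with conditionals that may fit no joint distribution. \citet{heckerman00} observed that such samplers converge and that the limit can depend on the order. \citet{kuo19} study how the limits of different orders are related, and \citet{mure19} studies the uniform random scan. The sufficiency half of Theorem~\ref{thm:orders} is a small step from a fact familiar in that literature, namely that the limit of an order has the last mover's conditional. What this note adds are the matching lower bound on every graph and the characterization for rate profiles. I know of no earlier link between these dynamics and maximum likelihood thresholds.

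The study of those thresholds goes back to \citet{buhl93}. \citet{gross18} introduced the weak threshold. \citet{bernstein24} developed the description by stresses, and related the weak threshold to partial orders and to unit-distance graphs. The proof of Corollary~\ref{cor:graphs} uses the shift graphs and Borsuk graphs of Erd\H{o}s and Hajnal~\citep[see][]{erdos68,matousek03}, the nearly orthogonal vectors of \citet{alon99}, and the observation of \citet{connelly17} that matching second moments give a stress on a complete bipartite graph.

The budgets of Lemma~\ref{lem:budget} resemble the energy-carrying ``demons'' of \citet{creutz83}, and the truncation is the usual F{\o}lner argument from polynomial growth. Sending a reset along a spanning tree, as in Lemma~\ref{lem:restart}, is a standard device in distributed computing~\citep{arora94}. Here it must be carried out by players who cannot see their own last action, and it must leave almost no trace in the steady state.

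\appendix

\section{Appendix: Missing Proofs}

\subsection{Proof of Corollary~\ref{cor:mlt}}

View a $k$-tuple of vectors as an $n\times k$ matrix $X$, and let $\mathcal B$ be the set of matrices that have a stress. It is closed, because stresses can be normalized to have trace one. It is invariant under $X\mapsto\Delta XU$ for invertible diagonal $\Delta$ and invertible $U$, because we can replace a stress $Q$ by $\Delta^{-1}Q\Delta^{-1}$.

Suppose that the first column of $X$ has no zero entry. Change the signs of rows to make that column positive, and add a large integer multiple of it to the other columns. The result is a positive matrix, whose columns can be scaled to rate profiles.

If the complement of $\mathcal B$ is nonempty, it is open, so it has positive measure and contains such an $X$. It then contains a tuple of rate profiles. Hence some $k$ rate profiles have no stress exactly when $k\ge\wmlt(G)$.

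The sign changes and integer column operations above form a countable family of invertible linear maps. So $\mathcal B$ is null if and only if it is null among positive matrices. By scaling columns, this holds if and only if it is null among tuples of rate profiles. Hence almost every such tuple has no stress exactly when $k\ge\mlt(G)$. Theorem~\ref{thm:rates} now gives both statements.

\subsection{Proof of Corollary~\ref{cor:graphs}}

By Theorem~\ref{thm:rates}, it is enough to decide in each case whether a stress exists.

(a) The shift graph has nodes $(a,b)$ with $1\le a<b\le N$, and joins $(a,b)$ to $(b,c)$. It is triangle-free. Its chromatic number is at least $\log_2N$, because in a proper coloring the sets $\{\text{color of }(a,b): b>a\}$ are distinct for distinct $a$.

Take the uniform profile and the profile proportional to the first coordinate. Suppose that $Q$ is a stress for them. Among the nodes $i=(a,b)$ with $Q_{ii}>0$, pick one with $a$ least. The vector $f(a',b')\equiv a'-b$ lies in the span of the profiles, so $Qf=0$. Neighbors of the form $(c,a)$ have zero diagonal entry, and hence zero rows and columns. Neighbors of the form $(b,c)$ have $f=0$. Thus $(Qf)_i=Q_{ii}(a-b)\ne0$, a contradiction.

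(b) Let $d\equiv k(k+1)/2$. Take as nodes a finite subset of the sphere $S^d$ such that every point of the sphere makes an angle of less than $\pi/6$ with some node; in this part, $\pi$ is the usual constant. Join $u$ and $v$ if $\angle(u,-v)<\pi/3$. Adjacent nodes make an angle greater than $2\pi/3$, while nodes with a common neighbor make an angle less than $2\pi/3$. So the graph is triangle-free.

Let the columns of $X$ be any $k$ rate profiles. For $x\in S^d$, define
\[
\Lambda(x)\equiv\diag\bigl(\max(0,\,\pi/6-\angle(x,v))\bigr)_v .
\]
The map $x\mapsto X^\top\Lambda(x)^2X$ is continuous, with values in the $d$-dimensional space of symmetric $k\times k$ matrices. By the Borsuk--Ulam theorem, it takes the same value at some $x$ and $-x$. Write $\Lambda_\pm\equiv\Lambda(\pm x)$. The columns of $\Lambda_+X$ and of $\Lambda_-X$ have the same Gram matrix, so $\Lambda_+X=O\Lambda_-X$ for some orthogonal $O$. Let
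\[
Q\equiv(\Lambda_+-O\Lambda_-)^\top(\Lambda_+-O\Lambda_-)
=\Lambda_+^2+\Lambda_-^2-\Lambda_+O\Lambda_--\Lambda_-O^\top\Lambda_+ .
\]
Then $Q$ is positive semidefinite and $QX=0$. The supports of $\Lambda_+$ and $\Lambda_-$ are nonempty and disjoint, so $Q$ has a positive diagonal entry. Every node in one support is adjacent to every node in the other, so $Q$ is supported on the graph. Thus $Q$ is a stress.

(c) \citet{alon99} prove that there is an absolute constant $c>0$ such that, for all positive integers $s$ and $r$, there is a set of at least
\[
r^{\,c\log_2(s+2)/\log_2\log_2(s+2)}
\]
nonzero vectors in $\R^r$ in which any $s+1$ members include an orthogonal pair. Choose $s$ so that the exponent is at least $1/\eta$, and let $u_1,\ldots,u_n$ be such a set for any large $r$. Then $r\le n^\eta$. Join distinct $i$ and $j$ if $u_i$ and $u_j$ are not orthogonal. No clique is larger than $s$.

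Let $W$ consist of $k<n^{1-\eta}$ rate profiles. The conditions $\sum_it_iw_iu_i=0$, for $w\in W$, are $kr<n$ homogeneous linear equations in $t\in\R^n$. Take a nonzero solution. The Gram matrix of the vectors $t_iu_i$ is a stress for $W$.

\subsection{Proof of Proposition~\ref{pro:exact}}

Define $g_i$ as in the proof of the first statement of Theorem~\ref{thm:rates}. Then $\sum_lw_lg_l=\sum_lw'_lg_l=0$.

Fix an edge $\{i,j\}$, and apply to both identities a mixed second difference in $x_i$ and $x_j$. It annihilates $g_l$ for every $l\notin\{i,j\}$, because $i$ and $j$ have no common neighbor. Since $w_iw'_j\ne w_jw'_i$, it also annihilates $g_i$ and $g_j$.

Thus the differences of $g_i$ in $x_i$ depend on no other action, and we can write $g_i=\phi_i(x_i)+\psi_i(x_{-i})$. The conditions $\Ex[g_l\mid x_{-l}]=0$ give $\Ex[g_i\psi_i]=0$, and $\Ex[g_l\phi_i]=0$ for $l\ne i$. Therefore
\[
0=\Ex\Bigl[\phi_i\sum_lw_lg_l\Bigr]=w_i\,\Ex[g_i^2] ,
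\]
so $g_i=0$ for every $i$.

\begin{thebibliography}{99}

\bibitem[Alon and Szegedy(1999)]{alon99}
N.~Alon and M.~Szegedy. Large sets of nearly orthogonal vectors. \emph{Graphs and Combinatorics}, 15:1--4, 1999.

\bibitem[Arora and Gouda(1994)]{arora94}
A.~Arora and M.~Gouda. Distributed reset. \emph{IEEE Transactions on Computers}, 43(9), 1994.

\bibitem[Babichenko and Tamuz(2016)]{babichenko16}
Y.~Babichenko and O.~Tamuz. Graphical potential games. \emph{Journal of Economic Theory}, 163, 2016. arXiv:1405.1481.

\bibitem[Bernstein et~al.(2024)]{bernstein24}
D.~I. Bernstein, S.~Dewar, S.~J. Gortler, A.~Nixon, M.~Sitharam, and L.~Theran. Maximum likelihood thresholds via graph rigidity. \emph{Annals of Applied Probability}, 34, 2024. Numbering as in arXiv:2108.02185.

\bibitem[Blekherman and Sinn(2019)]{blekherman19}
G.~Blekherman and R.~Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete \& Computational Geometry}, 61(2):303--324, 2019.

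\bibitem[Blume(1993)]{blume93}
L.~E. Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424, 1993.

\bibitem[Buhl(1993)]{buhl93}
S.~L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scandinavian Journal of Statistics}, 20:263--270, 1993.

\bibitem[Connelly and Gortler(2017)]{connelly17}
R.~Connelly and S.~J. Gortler. Universal rigidity of complete bipartite graphs. \emph{Discrete \& Computational Geometry}, 57, 2017.

\bibitem[Creutz(1983)]{creutz83}
M.~Creutz. Microcanonical Monte Carlo simulation. \emph{Physical Review Letters}, 50:1411--1414, 1983.

\bibitem[Erd\H{o}s and Hajnal(1968)]{erdos68}
P.~Erd\H{o}s and A.~Hajnal. On chromatic number of infinite graphs. In \emph{Theory of Graphs (Tihany, 1966)}. Academic Press, 1968.

\bibitem[Gross and Sullivant(2018)]{gross18}
E.~Gross and S.~Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli}, 24(1), 2018. arXiv:1404.6989.

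\bibitem[Heckerman et~al.(2000)]{heckerman00}
D.~Heckerman, D.~M. Chickering, C.~Meek, R.~Rounthwaite, and C.~Kadie. Dependency networks for inference, collaborative filtering, and data visualization. \emph{Journal of Machine Learning Research}, 1:49--75, 2000.

\bibitem[Kuo and Wang(2019)]{kuo19}
K.-L. Kuo and Y.~J. Wang. Pseudo-Gibbs sampler for discrete conditional distributions. \emph{Annals of the Institute of Statistical Mathematics}, 71, 2019.

\bibitem[Matou\v{s}ek(2003)]{matousek03}
J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem[Monderer and Shapley(1996)]{monderer96}
D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem[Mur\'e(2019)]{mure19}
J.~Mur\'e. Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. \emph{ESAIM: Probability and Statistics}, 23, 2019. arXiv:1703.07233.

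\bibitem[Ortiz(2015)]{ortiz15}
L.~E. Ortiz. Graphical potential games. arXiv:1505.01539, 2015.

\end{thebibliography}

\end{document}
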